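# Semismoothness of the Moreau–Yosida Gradient throughout a Calculus of Convex Functions Is Equivalent to Tameness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The gradient of the Moreau–Yosida regularization of a convex program is known to be semismooth under rank-type constraint qualifications, and also when the data are tame. We prove a converse to the second result. Consider a family of finite convex functions that contains the convex quadratics and is closed under sums, positive multiples, affine substitutions and Moreau–Yosida regularization. No smoothness is assumed. We show that the gradient is semismooth for every feasible program with data in the family if and only if the restrictions of its members to boxes are all definable in one o-minimal structure. This tameness already follows from semismoothness of the projections onto feasible sets that satisfy Slater's condition. It also follows from superlinear convergence of the generalized Newton step on the strongly convex minimax problems of the family.

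*Key Words:* Moreau–Yosida regularization; Semismooth functions; O-minimal structures; Theorem of the complement.

*AMS Subject Classification:* 90C25; 49J52; 03C64; 65K10.

## 1. INTRODUCTION

We study convex programs

$$\min f_0(x)\quad\text{s.t. } f_i(x)\le 0,\quad i=1,\dots,m, \tag{1}$$

in which $f_0,\dots,f_m$ are finite and convex on $R^n$ and the feasible set $D$ is nonempty. Given a symmetric positive definite matrix $M$, the Moreau–Yosida regularization of (1) is

$$\eta(x)=\min_{y\in D}\Big\{f_0(y)+\tfrac12(y-x)^TM(y-x)\Big\}. \tag{2}$$

Write $p(x)$ for the minimizer in (2). The minimizers of $\eta$ are the solutions of (1), and $\eta$ has the Lipschitz gradient

$$g(x)=M(x-p(x)). \tag{3}$$

One passes from (1) to $\eta$ in order to apply Newton's method to $g(x)=0$. The superlinear convergence of that method rests on the semismoothness of $g$ (Qi and Sun, 1993; Fukushima and Qi, 1996).

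Two kinds of sufficient conditions are known. The first kind restricts the way in which the data meet. Sun and Han (1997) treated maxima of $C^2$ functions under a constant rank condition. Mifflin et al. (1999) treated piecewise $C^2$ functions under a weaker condition. Meng and Zhao (2004) added $C^2$ constraints under their qualification (GAIPCQ), and asked what can be said about more general convex programs. Later results, such as those of Meng et al. (2005) and the calculus of Benko and Mehlitz (2022), also involve qualification conditions.

The second kind restricts the supply of functions. Bolte et al. (2009) proved that locally Lipschitz maps definable in an o-minimal structure are semismooth. Programs with such *tame* data therefore need no qualification.

This leaves a basic question. For which supplies of convex functions is $g$ semismooth on every program that can be assembled from them? Tameness appears to be much more than is needed. Semismoothness is a pointwise first-order estimate on $g$. O-minimality is a finiteness property of all sets that can be defined from the data by arbitrary quantifiers, and it implies smoothness of every finite order on dense open sets.

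We show that tameness is nevertheless necessary. Call a family of finite convex functions a *calculus* if it contains the convex quadratics and is closed under sums, positive multiples, affine substitutions and Moreau–Yosida regularization. Theorem 4.1 states that $g$ is semismooth for all programs over a calculus if and only if the calculus is tame. Corollary 4.2 is a version for classes of compact convex sets. We know of no earlier converse to the theorem of Bolte et al. The result concerns whole families: a single program can have a semismooth $g$ without being tame, for example under (GAIPCQ).

The closest earlier work is in real geometry. Following Charbonnel (1991), Wilkie (1999) deduced o-minimality for $C^\infty$ functions from uniform bounds on numbers of connected components. Karpinski and Macintyre (1999) relaxed $C^\infty$ to the existence of $C^k$ descriptions for every $k$. Lion (2002) showed that nonuniform finiteness suffices for suitable $C^\infty$ families closed under differentiation.

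We follow the outline of these works, but cannot apply their theorems, because a regularized convex function has in general only one Lipschitz derivative. We remove parameters by a topological argument that needs no further derivatives. It combines Morse theory, in the spirit of Milnor (1964), with the mountain-climbing construction (Whittaker, 1966). We then prove the required theorem of the complement directly, using Hausdorff limits as in Lion and Speissegger (2010). In both steps the semigroup property of the regularization turns equations involving gradients back into differentiable equations.

Section 2 fixes the terminology. Section 3 derives uniform finiteness from semismoothness. Section 4 proves the equivalence, and Sec. 5 lists some open questions.

## 2. DEFINITIONS AND BASIC PROPERTIES

We write $|\cdot|$ for the Euclidean norm. A *box* is a product of compact intervals, and *null* means of Lebesgue measure zero. A map is $C^{1,1}$ if it is differentiable with locally Lipschitz derivative. For $K\subseteq R^n\times R^d$, the *fibers* of $K$ are the sets $K_a=\{x:(x,a)\in K\}$.

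**Definition 2.1.** A locally Lipschitz map $F$ is *semismooth* at $x$ if it is directionally differentiable at $x$ and

$$F(y)-F(x)-V(y-x)=o(|y-x|)\quad\text{as } y\to x,\ V\in\partial F(y), \tag{4}$$

where $\partial F$ is Clarke's generalized Jacobian.

If a directional derivative $F'(y;\xi)$ exists, then it equals $V\xi$ for some $V\in\partial F(y)$ (Qi and Sun, 1993). If $F$ is a gradient, all elements of $\partial F(y)$ are symmetric.

**Definition 2.2.** An *o-minimal structure* is a sequence of Boolean algebras of subsets of $R^n$, $n\ge1$, which contains the semialgebraic sets, is closed under products and coordinate projections, and whose subsets of $R$ are finite unions of points and intervals. Its sets, and the maps whose graphs are among them, are called *definable*. A family of functions is *tame* if the restrictions of all its members to all boxes are definable in one o-minimal structure.

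**Proposition 2.1** (Bolte et al., 2009). *A locally Lipschitz map on an open set that is definable in an o-minimal structure is semismooth at every point.*

For a finite convex function $\varphi$ and $\lambda>0$, put

$$\varphi_\lambda(x)=\min_y\Big\{\varphi(y)+\frac1{2\lambda}|y-x|^2\Big\}. \tag{5}$$

This function is convex and $C^{1,1}$. The minimum is attained only at $y=x-\lambda\nabla\varphi_\lambda(x)$.

**Definition 2.3.** A *calculus* is a family $\mathcal F$ of finite convex functions, each defined on some $R^n$, which contains all convex polynomials of degree at most two and is closed under sums, positive multiples, composition with affine maps, and the operations $\varphi\mapsto\varphi_\lambda$.

**Remark 2.1.** Every family of finite convex functions generates a smallest calculus. If the family is tame, so is this calculus, because the minimizer in (5) stays bounded when $x$ does. If the family consists of $C^2$ functions, so does the calculus, by the inverse function theorem applied to $y\mapsto y+\lambda\nabla\varphi(y)$.

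Fix a calculus $\mathcal F$, and let $\mathcal H=\{\varphi_\lambda:\varphi\in\mathcal F,\ \lambda>0\}$. We use three spaces of functions on $R^n$. In their definitions, $h$ ranges over $\mathcal H$ and $L$ over affine maps.

- $\mathcal V_n$ is the linear span of the polynomials of degree at most two and the functions $h\circ L$.
- $\mathcal A_n$ is the algebra generated by $\mathcal V_n$.
- $\mathcal D_n$ is the algebra generated by $\mathcal A_n$ and the functions $(\partial_ih)\circ L$.

We often omit the subscript, and use the same symbols for maps with components in these spaces. All three are stable under affine substitutions. Every member of $\mathcal V$ is a difference of two $C^{1,1}$ members of $\mathcal F$. Members of $\mathcal A$ are $C^{1,1}$ and have partial derivatives in $\mathcal D$. Members of $\mathcal D$ are locally Lipschitz.

**Lemma 2.1.** *For every map $G\in\mathcal D_n$ there are a continuous map $\mathbf v:R^n\to R^l$, a map $\widehat G\in\mathcal A_{n+l}$ and a function $\gamma\in\mathcal A_{n+l}$ such that*

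$$G(z)=\widehat G(z,\mathbf v(z)),\qquad \gamma(z,v)=0\iff v=\mathbf v(z). \tag{6}$$

*Proof.* Let $h=\varphi_\lambda$ and $\mu=\lambda/2$. Since $h=(\varphi_\mu)_\mu$, the function

$$\varphi_\mu(Lz-\mu v)+\frac\mu2|v|^2-h(Lz) \tag{7}$$

is nonnegative and vanishes exactly when $v=\nabla h(Lz)$. It belongs to $\mathcal V$. Let $\mathbf v(z)$ list the gradients $\nabla h(Lz)$ that occur in $G$, and let $\gamma$ be the sum of the corresponding functions (7). □

A zero of a map $F$ from an open subset of $R^n$ to $R^n$ is *regular* if $F$ is differentiable there with invertible Jacobian. Regular zeros are isolated. We need two forms of Sard's theorem. The first follows from Rademacher's theorem and the area formula (Evans and Gariepy, 1992). The second is a case of the theorem of Bates (1993).

**Proposition 2.2.**

(a) *If $F$ is a locally Lipschitz map from an open subset of $R^n$ to $R^n$, then for almost every $c$ all zeros of $F-c$ are regular.*

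(b) *The critical values of a $C^{1,1}$ map from an open subset of $R^{n+1}$ to $R^n$ form a null set.*

## 3. FINITENESS PROPERTIES IMPLIED BY SEMISMOOTHNESS

We consider two properties of the calculus $\mathcal F$. In both, $M$ is the identity.

**(P)** Whenever $f_1,\dots,f_m\in\mathcal F$ are $C^{1,1}$ and are all negative at some point, the metric projection onto $D$ is semismooth everywhere. Equivalently, $g$ is semismooth for $f_0=0$.

**(N)** Whenever $m=0$ and $f_0$ is the maximum of finitely many strongly convex $C^{1,1}$ members of $\mathcal F$, with minimizer $x^*$, one has

$$x-V^{-1}g(x)-x^*=o(|x-x^*|)\quad\text{as } x\to x^*,\ V\in\partial g(x). \tag{8}$$

In (N) the function $\eta$ is strongly convex, so the matrices $V$ and $V^{-1}$ are uniformly bounded. Hence (8) is equivalent to (4) for $g$ at $x^*$.

The following assumption is in force until Theorem 4.1.

**Assumption 3.1.** The calculus $\mathcal F$ satisfies (P) or (N).

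It is used only through the next lemma, whose conclusion resembles the semismooth\* property of sets (Gfrerer and Outrata, 2021).

**Lemma 3.1.** *Let $\psi_1,\dots,\psi_q\in\mathcal V_n$, and let $x^k\to\bar x$ be common zeros of these functions with $x^k\ne\bar x$. Let $\xi^k$ be a unit vector in the span of the gradients $\nabla\psi_j(x^k)$. Then*

$$\langle\xi^k,x^k-\bar x\rangle=o(|x^k-\bar x|). \tag{9}$$

*Proof.* Write $\psi_j=u_j-v_j$ with $u_j,v_j\in\mathcal F$ of class $C^{1,1}$. Let $w$ be $\sum_j(u_j+v_j)+\frac12|x|^2$ plus the linear function for which $\nabla w(\bar x)=0$. The functions $w\pm\psi_j$ are strongly convex $C^{1,1}$ members of $\mathcal F$. Their maximum

$$f=w+\max_j|\psi_j|$$

is minimized at $\bar x$. Moreover, $\partial f(x^k)$ contains $\nabla w(x^k)+t\xi^k$ for all sufficiently small $|t|$.

Suppose (N) holds, and take $f_0=f$. Then $p$ satisfies (4) at $\bar x$, and $p(\bar x)=\bar x$. Put $y^k=x^k+\nabla w(x^k)$, so that $|y^k-\bar x|=O(|x^k-\bar x|)$. Since $p(y^k+t\xi^k)=x^k$ for small $|t|$, there is a symmetric $V_k\in\partial p(y^k)$ with $V_k\xi^k=0$. By (4),

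$$x^k-\bar x=V_k(y^k-\bar x)+o(|x^k-\bar x|).$$

Taking the inner product with $\xi^k$ gives (9).

Suppose (P) holds. The epigraph of $f$ is given by the constraints $w(x)\pm\psi_j(x)-r\le0$, which satisfy Slater's condition. Put

$$Y^k=(x^k+\nabla w(x^k),\,w(x^k)-1),\qquad \bar Y=(\bar x,\,w(\bar x)-1).$$

Then $|Y^k-\bar Y|=O(|x^k-\bar x|)$. The projection onto the epigraph sends $\bar Y$ to $(\bar x,w(\bar x))$. It sends $Y^k+t(\xi^k,0)$ to $(x^k,w(x^k))$ for small $|t|$. The same argument applies with the direction $(\xi^k,0)$. □

Lemma 3.1 concerns equations in function values. Difference quotients let us reach equations that involve gradients.

**Lemma 3.2.** *A map $G:R^n\to R^n$ in $\mathcal D$ has only finitely many regular zeros in each bounded set.*

*Proof.* Suppose that regular zeros $z^k\ne\bar z$ converge to $\bar z$. Write $G(z)=P(z,a(z),b(z))$, where $P$ is a polynomial map and

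$$a_j(z)=h_j(L_jz),\qquad b_j(z)=\partial_{i_j}h_j(L_jz).$$

For $\tau>0$, with $e_i$ denoting the coordinate vectors, put

$$b_j(z,\tau)=\frac{h_j(L_jz+\tau^2e_{i_j})-h_j(L_jz)}{\tau^2},\qquad G(z,\tau)=P(z,a(z),b(z,\tau)).$$

On bounded sets, these differ from $b_j(z)$ and $G(z)$ by $O(\tau^2)$. The map $\tau^{-2}G(z,\tau)$ is $C^{1,1}$ on $\{\tau>0\}$. By Proposition 2.2(b) it has a regular value $c$.

We rewrite the equation

$$G(z,\tau)=\tau^2c \tag{10}$$

as a system in $\mathcal V$. Introduce unknowns $\sigma,a_j,b_j$ and the equations

$$\sigma=\tau^2,\qquad a_j=h_j(L_jz),\qquad \sigma b_j=h_j(L_jz+\sigma e_{i_j})-h_j(L_jz).$$

Introduce one more unknown and one quadratic equation for each multiplication needed to form the monomials of $P$. Then (10) becomes linear.

Let $x$ collect all unknowns other than $\tau$, including $z$, and call the full system $\psi(x,\tau)=0$. For $\tau>0$ the auxiliary equations are triangular, with nonzero diagonal derivatives, and they determine $x=X(z,\tau)$. Since $c$ is a regular value, the gradients of the components of $\psi$ are linearly independent at every solution with $\tau>0$.

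We also have $X(z,\tau)=X(z,0)+O(\tau^2)$ on bounded sets, where $X(\cdot,0)$ is locally Lipschitz. Put

$$x^k=X(z^k,0),\qquad \bar x=X(\bar z,0),\qquad \nu^k=\frac{x^k-\bar x}{|x^k-\bar x|}.$$

Fix $k$, and let $J$ be the Jacobian of $G$ at $z^k$. Choose a closed ball $B$ centered at $z^k$ on which

$$|J^{-1}G(z)-(z-z^k)|\le\tfrac12|z-z^k|.$$

For small $\tau$, the map $z\mapsto z-J^{-1}(G(z,\tau)-\tau^2c)$ sends $B$ into itself. By Brouwer's theorem, (10) has a solution in $B$. Every such solution satisfies $|z-z^k|=O(\tau^2)$, and hence

$$|X(z,\tau)-x^k|\le C_k\tau^2. \tag{11}$$

For small $\delta>0$, maximize

$$\langle\nu^k,x-x^k\rangle-\delta^{-1/2}(\tau-2\delta)^2$$

over the compact set of solutions of $\psi=0$ with $z\in B$ and $\delta\le\tau\le3\delta$. By (11), the value is at least $-4C_k\delta^2$ when $\tau=2\delta$. It is at most $9C_k\delta^2-\delta^{3/2}$ when $\tau\in\{\delta,3\delta\}$. So for small $\delta$ a maximizer has $\delta<\tau<3\delta$ and $z\in\operatorname{int}B$. By the Lagrange multiplier rule, the vector

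$$\big(\nu^k,\,-2\delta^{-1/2}(\tau-2\delta)\big)$$

lies in the span of the gradients of $\psi$ at that point.

As $\delta\downarrow0$, the maximizer tends to $(x^k,0)$ and this vector tends to $(\nu^k,0)$. Choose $\delta$ small enough for each $k$. We obtain zeros $\zeta^k\to(\bar x,0)$ of $\psi$, different from $(\bar x,0)$, and unit vectors $\xi^k$ in the corresponding spans, with

$$\langle\xi^k,\zeta^k-(\bar x,0)\rangle\ge\tfrac12|\zeta^k-(\bar x,0)|.$$

This contradicts Lemma 3.1. □

Next we bound the topology of an arbitrary compact zero set by a number of regular zeros. Homology is taken with coefficients in $Z_2$.

**Lemma 3.3.** *Let $\Theta\in\mathcal A_n$ be nonnegative, with nonempty zero set $W$ contained in $B=\{|x|<\rho\}$. Put $\beta=\rho^2-|x|^2$ and*

$$G_c=\beta\nabla\Theta-\Theta\nabla\beta-\beta\Theta c,\qquad c\in R^n. \tag{12}$$

*For almost every $c$, all zeros of $G_c$ in $B\setminus W$ are regular. For such a $c$, let $q$ be their number. Then every neighborhood of $W$ contains an open neighborhood $U$ that has at most $q+1$ components and satisfies $\dim H_1(U)\le q$.*

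*Proof.* On $B\setminus W$ let

$$u=\log\Theta-\log\beta-\langle c,x\rangle.$$

Then $G_c=\beta\Theta\nabla u$, so the first assertion follows from Proposition 2.2(a). The number $q$ is finite by Lemma 3.2. The function $u$ tends to $-\infty$ at $W$ and to $+\infty$ at $\partial B$, so it is proper.

Near a critical point $x_0$ we have $u=Q+r$, where $Q$ is a quadratic polynomial with a nondegenerate critical point at $x_0$, and

$$r=o(|x-x_0|^2),\qquad \nabla r=o(|x-x_0|).$$

Cutting off $r$ in a sufficiently small ball therefore creates no critical point. After doing so, approximate in the strong $C^1$ topology, leaving the function unchanged near its critical points (Hirsch, 1976, Chap. 2). This gives a $C^\infty$ Morse function $\tilde u$ with exactly $q$ critical points and $|\tilde u-u|\le1$.

For large $T$, the set $U=W\cup\{\tilde u<-T\}$ is open and lies in the prescribed neighborhood. By excision and the Morse inequalities,

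$$\sum_j\dim H_j(B,U)=\sum_j\dim H_j(B\setminus W,U\setminus W)\le q.$$

Since $B$ is contractible, $H_j(B,U)$ is isomorphic to the reduced group $\widetilde H_{j-1}(U)$. □

The next lemma is the mountain-climbing argument. Its purpose is to detect many crossings of a level $t_0$ by a set whose definition does not mention $t_0$.

**Lemma 3.4.** *Let $C$ be a smooth one-dimensional submanifold of $R^n\times R$ without boundary, and let $t$ be the last coordinate. Suppose that no two critical points of $t|_C$ have the same value, and that $C$ meets $\{t=t_0\}$ transversally in exactly $N$ points. Then*

$$\Gamma=\{(z,z',t):(z,t)\in C,\ (z',t)\in C,\ z\ne z'\} \tag{13}$$

*is a one-dimensional manifold transversal to $\{t=t_0\}$. At least $(N-1)/3$ of its components meet this hyperplane.*

*Proof.* Identify $\Gamma$ with the zero set of $t(P)-t(Q)$ on $C\times C$ minus the diagonal. On that set $P$ and $Q$ are never both critical, so $\Gamma$ is a manifold. At the level $t_0$ neither is critical, which gives transversality.

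Let $\kappa$ be the number of components of $\Gamma$ that meet the level. Let $\ell$ be the number of noncompact components of $C$ that meet it. Let $e$ be the number of compact arcs of $C$ whose endpoints, and no other points, lie on the level. A circle with $j$ crossings contains $j$ such arcs, and a line with $j\ge1$ crossings contains $j-1$. Thus $N=e+\ell$.

Different ordered pairs of distinct components of $C$ give different components of $\Gamma$. Hence $\kappa\ge\ell(\ell-1)\ge\ell-1$.

Now take one of the $e$ arcs. Its endpoints are distinct, because a circle crosses the level an even number of times. Identify the arc with $[0,1]$. The set

$$\{(P,Q):0\le P<Q\le1,\ t(P)=t(Q)\}$$

is closed in $\Gamma$, and on it $P=0$ holds exactly when $Q=1$. It is therefore a one-dimensional manifold whose only boundary point is $(0,1)$. The component of that point is a half-line. This half-line is an end of a component of $\Gamma$ that meets the level.

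Different arcs give half-lines with disjoint interiors, and a component has at most two ends. Hence $\kappa\ge e/2$, and $N=e+\ell\le3\kappa+1$. □

We can now make Lemma 3.2 uniform in parameters.

**Lemma 3.5.** *Let $G:R^n\times R^d\to R^n$ belong to $\mathcal D$, let $\omega_1,\dots,\omega_l\in\mathcal A_{n+d}$, and let $\rho>0$. Put*

$$\Omega(a)=\{z:|z|<\rho,\ \omega_j(z,a)>0\text{ for all }j\}.$$

*Call $a$ admissible if $|a|<\rho$ and all zeros of $G(\cdot,a)$ in $\Omega(a)$ are regular. Then the number of these zeros is bounded over all admissible $a$.*

*Proof.* We use induction on $d$, for all $n$ and all data at once. The case $d=0$ is Lemma 3.2, which also shows that the number is finite for each admissible $a$. Let $d\ge1$. Suppose there are admissible parameters $a^k=(s^k,t^k)\in R^{d-1}\times R$ with $N_k\to\infty$ zeros.

*Step 1. A zero set with $d-1$ parameters.* Put

$$\Omega^k=\{(z,t):|t|<\rho,\ z\in\Omega(s^k,t)\},$$

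$$E^k=\{(z,z',t):(z,t),(z',t)\in\Omega^k,\ z\ne z'\}.$$

There are $\theta_1,\dots,\theta_r\in\mathcal A$, independent of $k$, such that $E^k$ is given by the inequalities $\theta_j(z,z',t,s^k)>0$. Apply Lemma 2.1 to the map

$$(z,z',t,s)\mapsto\big(G(z,s,t),G(z',s,t)\big)$$

to obtain $\mathbf v,\widehat G,\gamma$. In the variables $x=(z,z',t,v,y_0,\dots,y_r)$, define

$$\Theta(x,s)=(y_1\cdots y_r)^2\Big(|\widehat G|^2+\gamma^2+\sum_{j=1}^r(y_j^2-\theta_j)^2\Big)+(|x|^2-\rho_1^2)^2. \tag{14}$$

Here $\rho_1>\rho$ is chosen so large that, for every $k$ and every $(z,z',t)\in\operatorname{cl}E^k$, the conditions

$$v=\mathbf v(z,z',t,s^k),\qquad y_j=\sqrt{\theta_j(z,z',t,s^k)}\quad(1\le j\le r),\qquad |x|=\rho_1,\qquad y_0>0$$

determine a point $x=\Lambda^k(z,z',t)$. The map $\Lambda^k$ is continuous.

The zero set $W^k$ of $\Theta(\cdot,s^k)$ lies on the sphere $|x|=\rho_1$. It contains the compact connected set

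$$\Sigma=\{|x|=\rho_1,\ y_1\cdots y_r=0\}.$$

Use the ball of radius $\rho_1+1$ in Lemma 3.3, and choose one vector $c$ that is suitable for all the functions $\Theta(\cdot,s^k)$. With $c$ fixed, (12) is a map in $\mathcal D$ with the $d-1$ parameters $s$. Its zeros are counted in the part of the ball where $\Theta>0$, and each $s^k$ is admissible. By the induction hypothesis, there is $q$, independent of $k$, such that every $W^k$ has arbitrarily small open neighborhoods $U$ with

$$\dim H_1(U)\le q. \tag{15}$$

*Step 2. Functionals on $H_1(U)$.* Fix $k$, suppress $s^k$, and drop the index $k$ except from $t^k$. Let $z_1,\dots,z_N$ be the zeros at the level $t^k$. For $i\ne j$, put $x_{ij}=\Lambda(z_i,z_j,t^k)$.

The point $x_{ij}$ lies in $W\setminus\Sigma$ and is isolated in $W\cap\{t=t^k\}$. Indeed, at a nearby point of that set, $y_0,\dots,y_r$ are positive. By (14), the components $z,z'$ are then zeros near $z_i,z_j$, and they determine the remaining coordinates.

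In the hyperplane $\{t=t^k\}$, choose disjoint closed balls $\Delta_{ij}$ centered at $x_{ij}$, with $\Delta_{ij}\cap W=\{x_{ij}\}$. Choose $U$ satisfying (15) and missing their relative boundaries. Each $\Delta_{ij}\cap U$ is a hypersurface without boundary that is closed in $U$. The intersection number modulo two with this hypersurface is a linear functional on $H_1(U)$.

Let $U_\Sigma\subseteq U$ be a connected open neighborhood of $\Sigma$ that misses all $\Delta_{ij}$. By compactness of $\operatorname{cl}E$, there is $\varepsilon>0$ such that on $E$

$$\begin{aligned}|G(z,t)|,\ |G(z',t)|<\varepsilon\ &\Longrightarrow\ \Lambda(z,z',t)\in U,\\ \min_j\theta_j(z,z',t)<\varepsilon\ &\Longrightarrow\ \Lambda(z,z',t)\in U_\Sigma.\end{aligned} \tag{16}$$

*Step 3. Independent loops in $U$.* We first construct a smooth curve $C$, closed in $\Omega$, on which $|G|<\varepsilon$, and which satisfies the hypotheses of Lemma 3.4 with crossing points exactly $(z_i,t^k)$.

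Let $J_i$ be the Jacobian of $G(\cdot,t^k)$ at $z_i$. Near $(z_i,t^k)$ replace $G$ by

$$(1-\chi_i)G+\chi_iJ_i(z-z_i),$$

where $0\le\chi_i\le1$ is a cutoff equal to one near that point. If the supports are small, this changes $G$ by less than $\varepsilon/2$ and creates no zero at the level $t^k$.

Next, approximate the result in the strong $C^0$ topology on $\Omega$ by a smooth map with regular value zero, leaving it unchanged near the points $(z_i,t^k)$ (Hirsch, 1976, Chaps. 2 and 3). A sufficiently close approximation differs from $G$ by less than $\varepsilon$ and has no other zeros at that level. Its zero set is a curve, closed in $\Omega$, which is parallel to the $t$-axis near each crossing.

Finally, perturb the coordinate $t$ along this curve to a Morse function with distinct critical values. Such functions are dense in the strong $C^\infty$ topology (Golubitsky and Guillemin, 1973, Chap. II). A small perturbation preserves the other properties, and gives $C$.

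The curve $\Gamma$ in (13) is closed in $E$, and $\Lambda(\Gamma)\subseteq U$ by (16). A compact component of $\Gamma$ thus gives a loop in $U$. A noncompact component leaves every compact subset of $E$ at both ends, so both ends of its image lie in $U_\Sigma$. Truncate it beyond all its crossings of the level $t^k$, and join the two ends inside $U_\Sigma$. This again gives a loop in $U$.

The loop of a component has intersection number one with $\Delta_{ij}$ exactly when the component contains $(z_i,z_j,t^k)$. Hence the components that meet the level give linearly independent classes in $H_1(U)$. By Lemma 3.4 and (15), $N_k\le3q+1$ for all $k$. This is a contradiction. □

**Corollary 3.1.** *If $\Theta\in\mathcal A_{n+d}$ is nonnegative and has a compact zero set $W$, then the fibers $W_a$ have a bounded number of connected components.*

*Proof.* The nonempty fibers lie in a fixed ball, and their parameters form a bounded set. Apply Lemma 3.5 to the map (12) formed from $\Theta(\cdot,a)$, with $(a,c)$ as parameter and $|c|<1$. By Lemma 3.3, there is $q$ such that each nonempty $W_a$ has arbitrarily small neighborhoods with at most $q+1$ components.

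A compact set with more than $q+1$ components splits into $q+2$ disjoint nonempty compact sets. All its sufficiently small neighborhoods then have at least $q+2$ components. Hence $W_a$ has at most $q+1$. □

## 4. SEMISMOOTHNESS OF $g$ AND TAMENESS

We now construct an o-minimal structure from Corollary 3.1. As in Wilkie (1999), the main step is to enclose boundaries in small sets of the same class.

**Definition 4.1.** A *basic set* is a coordinate projection of a compact set of the form $\{\omega_1\ge0,\dots,\omega_l\ge0\}$, with $\omega_j\in\mathcal A$.

A basic set $K\subseteq R^n\times R^d$ *approximates* a compact set $X\subseteq R^n$ if for every open $O\supseteq X$ there is $a$ with $X\subseteq K_a\subseteq O$. Let $\mathcal L_n$ consist of the compact subsets of $R^n$ that are approximated by some basic set.

Let $\mathcal E_n$ consist of the sets

$$Y=\bigcup_{t>0}X_t,\qquad X\in\mathcal L_{n+1}. \tag{17}$$

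Members of $\mathcal E$ are bounded and $\sigma$-compact.

**Lemma 4.1.** *Each of the three classes (basic sets, $\mathcal L$ and $\mathcal E$) is closed under finite unions, finite intersections, products and polynomial images. In each class, the fibers of a given set have a bounded number of components. Basic sets belong to $\mathcal L$. The class $\mathcal E$ contains $\mathcal L$ and all bounded semialgebraic sets. In (17), one may assume that $X_t$ increases as $t\downarrow0$.*

*Proof.* For basic sets, products, intersections and polynomial images are obtained by adding variables and equations. The union of two nonempty basic sets $A,A'$ is the image of $A\times A'\times\{0,1\}$ under $(x,x',t)\mapsto tx+(1-t)x'$. Every basic set is a projection of the compact zero set of a function $\sum_j(\omega_j-y_j^2)^2$. Corollary 3.1 therefore bounds the number of components of its fibers.

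A basic set is approximated by a constant family. Suppose that $K,K'$ approximate $X,X'$. By compactness, the families $K_a\cup K'_{a'}$, $K_a\cap K'_{a'}$, $K_a\times K'_{a'}$ and $P(K_a)$, with parameters in large boxes and $P$ polynomial, approximate the corresponding sets formed from $X,X'$. These families are the fibers of basic sets.

If $K$ approximates $X\subseteq R^n\times R^e$, then the single family $(K_a)_b$, with parameter $(b,a)$, approximates every fiber $X_b$. To see this, apply the definition to the complement of $(R^n\setminus O)\times\{b\}$. As in Corollary 3.1, the bound on components passes from the approximating family to $X_b$.

In (17) we may replace $X$ by

$$\{(x,\theta t):(x,t)\in X,\ t\ge0,\ 0\le\theta\le1\},$$

which makes the union increasing. The operations on $\mathcal E$ can then be performed for each $t$ separately. An increasing union of sets with at most $N$ components has at most $N$ components, which gives the bound on fibers.

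Products with $\{1\}$ show that $\mathcal L\subseteq\mathcal E$. Finally, a bounded semialgebraic set is a finite union of sets given by polynomial conditions $P=0$, $Q_j>0$ within a box. Replacing $Q_j>0$ by $Q_j\ge t$, with $0\le t\le1$, gives a representation (17). □

**Lemma 4.2.** *The boundary of every $Y\in\mathcal E_n$ is contained in a null set $B\in\mathcal L_n$.*

*Proof.* We may assume that $Y$ is nonempty. Write it as an increasing union (17), and let $K$ be one basic set that approximates all $X_t$. We have

$$K_a=\{x:\Theta(x,z,a)=0\text{ for some }z\},$$

where $\Theta\in\mathcal A$ is nonnegative and has a compact zero set. Choose $\rho$ such that $|z|<\rho$ on this zero set. Let $Q$ be a box whose interior contains $\operatorname{cl}Y$, and let $q_1,q_2,\dots$ be dense in $Q\setminus Y$.

For large $i$, choose $a_i$ such that $K_{a_i}$ contains the nonempty set $X_{1/i}$ and none of $q_1,\dots,q_i$. The sequence $a_i$ is bounded. The function $\Theta(\cdot,\cdot,a_i)$ has a lower bound $\mu_i>0$ on the compact set

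$$\big(Q\times\{|z|=\rho\}\big)\cup\big(\{q_1,\dots,q_i\}\times\{|z|\le\rho\}\big).$$

Consider the sets

$$B(a,c,\varepsilon)=\big\{x\in Q:\ \nabla_z\Theta=c\ \text{ and }\ \Theta-\langle c,z\rangle=\varepsilon\ \text{ for some }|z|\le\rho\big\}. \tag{18}$$

By Lemma 2.1, they are the fibers of a basic set when $(a,c,\varepsilon)$ ranges over a box.

Fix $a$ and $x$. By Proposition 2.2(a), for almost every $c$ the equation $\nabla_z\Theta=c$ has at most countably many solutions. Thus $x\in B(a,c,\varepsilon)$ for at most countably many $\varepsilon$. By Fubini's theorem, $B(a,c,\varepsilon)$ is null for almost every $(c,\varepsilon)$. We can therefore choose $(c_i,\varepsilon_i)$ in the unit ball such that $B_i=B(a_i,c_i,\varepsilon_i)$ is null and

$$\rho|c_i|<\varepsilon_i<\mu_i-\rho|c_i|.$$

The continuous function

$$m_i(x)=\min_{|z|\le\rho}\{\Theta(x,z,a_i)-\langle c_i,z\rangle\}$$

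is less than $\varepsilon_i$ on $X_{1/i}$ and greater than $\varepsilon_i$ at $q_1,\dots,q_i$. If $x\in Q$ and $m_i(x)=\varepsilon_i$, the minimum is attained with $|z|<\rho$, so $x\in B_i$.

A small ball about a point of $\partial Y$ contains, for all large $i$, a point of $X_{1/i}$ and one of $q_1,\dots,q_i$. It therefore meets $B_i$. Pass to a subsequence along which $B_i$ converges in the Hausdorff metric, and let $B$ be the limit. Then $\partial Y\subseteq B$. The basic family $B(a,c,\varepsilon)+[-r,r]^n$, $0\le r\le1$, approximates $B$. Hence $B\in\mathcal L_n$.

It remains to show that $B$ is null. Form $B_i+[-r,r]^n$ by thickening in one coordinate direction at a time. The sections of the intermediate sets by lines in coordinate directions are fibers of fixed basic sets. They have at most $N$ components, with $N$ independent of $i$ and $r\le1$. Each thickening thus adds length at most $2Nr$ on each line. It follows that

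$$\operatorname{vol}(B_i+[-r,r]^n)\le Cr,$$

with $C$ independent of $i$ and $r$. For each $r>0$, this set contains $B$ when $i$ is large. Hence $\operatorname{vol}B=0$. □

**Lemma 4.3.** *If $Y,Y'\in\mathcal E_n$, then $Y'\setminus Y\in\mathcal E_n$.*

*Proof.* By Lemma 4.1, $\mathcal E_1$ consists of the bounded finite unions of points and intervals. This settles $n=1$. Assume the assertion in dimensions up to $n$.

We first describe a set $T\in\mathcal E_{j+1}$, $1\le j\le n$, through its fibers $T_x\subseteq R$ over $x\in R^j$. For each $l\ge1$, the set of $x$ whose fiber has at least $l$ points belongs to $\mathcal E_j$. Let $N$ bound the number of components of the fibers. A fiber with more than $N$ points contains an interval. Hence

$$T^\infty=\{x:T_x\text{ is infinite}\}\in\mathcal E_j,$$

and $T^\infty$ is null if $T$ is null. By the induction hypothesis, the set $D_l$ of points whose fiber has exactly $l$ elements belongs to $\mathcal E_j$, for $1\le l\le N$. Over $D_l$, the set $T$ is the union of the graphs of functions $y_1<\dots<y_l$. Each graph belongs to $\mathcal E_{j+1}$, being a projection of

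$$\{(x,y_1,\dots,y_l):x\in D_l,\ y_1<\dots<y_l,\ y_i\in T_x\text{ for all }i\}.$$

We deduce the following.

$(*)$ *Every null set in $\mathcal E_j$, $1\le j\le n$, is a finite union of sets in $\mathcal E_j$, on each of which the deletion of some coordinate is injective.*

For $j=1$ the set is finite. For larger $j$, the graphs above have the required property. The remainder lies over the null set $T^\infty$, to which $(*)$ applies by induction on $j$.

Now let $Y\in\mathcal E_{n+1}$ lie in a box $Q\times J$, with $J\subseteq R$. It suffices to show that $(Q\times J)\setminus Y\in\mathcal E_{n+1}$. By Lemma 4.2, there is a null set $T\in\mathcal E_{n+1}$ with

$$\partial Y\cup(Q\times\partial J)\subseteq T\subseteq Q\times J.$$

Then $Q$ is the union of $T^\infty$ and the finitely many sets $D_l$.

The set $D_l\times J$ is the union of the graphs of the $y_i$ and the open bands between consecutive graphs. Each such piece $S$ belongs to $\mathcal E_{n+1}$. A fiber of $S$ is either a point or an interval that misses $\partial Y$. So it lies in $Y$ or is disjoint from $Y$. With $\pi$ denoting the projection to $R^n$,

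$$S\setminus Y=S\cap\big((D_l\setminus\pi(S\cap Y))\times J\big).$$

This set belongs to $\mathcal E_{n+1}$ by the induction hypothesis.

Finally, $(*)$ splits $T^\infty\times J$ into finitely many sets $S\in\mathcal E_{n+1}$, on each of which some coordinate projection $\pi'$ to $R^n$ is injective. Then $S\setminus Y$ is the part of $S$ lying over $\pi'(S)\setminus\pi'(S\cap Y)$. It too belongs to $\mathcal E_{n+1}$. □

We now drop Assumption 3.1 and state the main result. A *continuous selection* of finitely many functions is a continuous function that agrees at each point with one of them.

**Theorem 4.1.** *For a calculus $\mathcal F$, the following are equivalent.*

(a) *$\mathcal F$ is tame.*

(b) *The gradient $g$ is semismooth on $R^n$ for every symmetric positive definite $M$ and every feasible program* (1) *in which each of $f_0,\dots,f_m$ is a convex continuous selection of finitely many members of $\mathcal F$.*

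(c) *$\mathcal F$ has the projection property* (P).

(d) *$\mathcal F$ has the Newton property* (N).

*Proof.* Suppose (a) holds. Let $f$ be a continuous selection of $\varphi_1,\dots,\varphi_l\in\mathcal F$. Partition a given box into finitely many connected definable sets on which each $\varphi_i-\varphi_j$ has constant sign (van den Dries, 1998, Chap. 3). On each of these sets, continuity forces $f$ to agree with a single $\varphi_i$. Thus the data in (b) are definable on boxes.

Since $p$ is Lipschitz, the minimization in (2) can be confined to a box when $x$ ranges over a box. Hence $g$ is definable on boxes, and Proposition 2.1 gives (b).

Statement (b) contains (c). It implies (d) by the equivalence of (4) and (8).

Suppose (c) or (d) holds, so that Lemmas 4.1 and 4.3 apply. Let $\Phi:R^n\to(-1,1)^n$ act in each coordinate by $t\mapsto t/\sqrt{1+t^2}$. By those lemmas, the collections

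$$\{S\subseteq R^n:\Phi(S)\in\mathcal E_n\}$$

form an o-minimal structure. This structure contains $\mathcal E$, because the graph of $\Phi$ over a box is bounded and semialgebraic.

Let $\varphi\in\mathcal F$, and let $h$ be its regularization (5) with $\lambda=1$. The graphs of $h$ and $\nabla h$ over any box are basic, by Lemma 2.1, and hence definable. We have

$$\varphi(x-\nabla h(x))=h(x)-\tfrac12|\nabla h(x)|^2. \tag{19}$$

Every $y$ equals $x-\nabla h(x)$ for $x\in y+\partial\varphi(y)$, and $\partial\varphi$ is bounded on boxes. Therefore (19) defines $\varphi$ on every box. This proves (a). □

The $C^k$ cell decomposition theorem (van den Dries, 1998, Chap. 7) now gives regularity of every order.

**Corollary 4.1.** *Suppose that a calculus satisfies* (P) *or* (N). *Let $F$ be one of its members, or a gradient $g$ as in Theorem* 4.1(b). *For every finite $k$, every box has a finite partition into $C^k$ manifolds on each of which $F$ is $C^k$. In particular, $F$ is $C^k$ on a dense open set.*

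For example, take any convex function of class $C^{100}$ that is $C^{101}$ on no open set. The calculus that it generates contains constraints satisfying Slater's condition for which the projection is not semismooth.

The version for sets does not mention regularization.

**Corollary 4.2.** *Let $\mathcal K$ be a class of nonempty compact convex sets that is closed under products, affine images and nonempty finite intersections. Suppose it contains every nonempty compact set given by finitely many convex polynomial inequalities of degree at most two. Then the metric projections onto all members of $\mathcal K$ are everywhere semismooth if and only if all members are definable in one o-minimal structure.*

*Proof.* Sufficiency follows from Proposition 2.1.

For necessity, call a closed convex set *representable* if its intersection with each box is empty or belongs to $\mathcal K$. Products, finite intersections and affine preimages of representable sets are representable. So is a closed linear image of a representable set, provided each bounded part of the image is covered by a bounded part of the set.

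It follows that the finite convex functions with representable epigraphs form a calculus $\mathcal F$. Indeed, the auxiliary variables needed for sums and for (5) are function values and minimizers, and these are bounded on boxes. For the same reason, $\mathcal F$ contains the squared distance function of every $K\in\mathcal K$.

A feasible set $D$ with constraints in $\mathcal F$ is representable. Near any point, the projection onto $D$ agrees with the projection onto its intersection with a large box. Thus (P) holds, and $\mathcal F$ is tame. Each $K\in\mathcal K$ is the zero set of its squared distance function in a box, so it is definable. □

**Remark 4.1.** If $\mathcal F$ is generated by $C^2$ functions, the programs in (P) and (N) have piecewise $C^2$ objectives and $C^2$ constraints, as in Meng and Zhao (2004). Their semismoothness conclusion therefore holds without (GAIPCQ) for all such programs over $\mathcal F$ exactly when the generators are tame. In that case affine equality constraints are covered too, as pairs of inequalities in (b).

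**Remark 4.2.** For $C^\infty$ convex generators, regularization can be omitted from the operations. That is, (P) or (N) for nonnegative combinations of their affine substitutions and of convex quadratics already implies tameness.

To see this, take the generators themselves as $\mathcal H$. Let $\mathcal A=\mathcal D$ be the algebra generated by the polynomials and all functions $(\partial^\alpha h)\circ L$. Lemma 2.1 is then trivial. In Lemma 3.2, replace $\partial^\alpha h$ by the difference quotient of order $\alpha$ with step $\sigma=\tau^2$, and treat the powers of $\sigma$ as further unknowns. The error is again $O(\tau^2)$, and the equations again lie in $\mathcal V$. The other lemmas are unchanged, and the graphs of the generators over boxes are basic.

## 5. CONCLUSION

For a calculus of finite convex functions, semismoothness of the Moreau–Yosida gradient on all programs is equivalent to tameness. The same is true of the superlinear Newton estimate on all strongly convex minimax problems. Any semismoothness theorem for a calculus that is not tame must therefore exclude some of its programs, as (GAIPCQ) does, and Slater's condition is not enough for that purpose.

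We leave two questions open. The first is whether semismoothness of some positive order at every point, throughout a calculus, forces definability in a polynomially bounded o-minimal structure. The second is whether closure under regularization can be omitted for $C^2$ generators, as it can for $C^\infty$ generators.

## REFERENCES

Bates, S. M. (1993). Toward a precise smoothness hypothesis in Sard's theorem. *Proc. Amer. Math. Soc.* 117:279–283.

Benko, M., Mehlitz, P. (2022). Calmness and calculus: two basic patterns. *Set-Valued Var. Anal.* 30:81–117.

Bolte, J., Daniilidis, A., Lewis, A. (2009). Tame functions are semismooth. *Math. Programming* 117:5–19.

Charbonnel, J.-Y. (1991). Sur certains sous-ensembles de l'espace euclidien. *Ann. Inst. Fourier* 41:679–717.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge: Cambridge University Press.

Evans, L. C., Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. Boca Raton: CRC Press.

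Fukushima, M., Qi, L. (1996). A globally and superlinearly convergent algorithm for nonsmooth convex minimization. *SIAM J. Optim.* 6:1106–1120.

Gfrerer, H., Outrata, J. V. (2021). On a semismooth\* Newton method for solving generalized equations. *SIAM J. Optim.* 31:489–517.

Golubitsky, M., Guillemin, V. (1973). *Stable Mappings and Their Singularities*. New York: Springer.

Hirsch, M. W. (1976). *Differential Topology*. New York: Springer.

Karpinski, M., Macintyre, A. (1999). A generalization of Wilkie's theorem of the complement, and an application to Pfaffian closure. *Selecta Math. (N.S.)* 5:507–516.

Lion, J.-M. (2002). Finitude simple et structures o-minimales. *J. Symbolic Logic* 67:1616–1622.

Lion, J.-M., Speissegger, P. (2010). The theorem of the complement for nested sub-Pfaffian sets. *Duke Math. J.* 155:35–90.

Meng, F., Zhao, G. (2004). On second-order properties of the Moreau–Yosida regularization for constrained nonsmooth convex programs. *Numer. Funct. Anal. Optim.* 25:515–529.

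Meng, F., Sun, D., Zhao, G. (2005). Semismoothness of solutions to generalized equations and the Moreau–Yosida regularization. *Math. Programming* 104:561–581.

Mifflin, R., Qi, L., Sun, D. (1999). Properties of the Moreau–Yosida regularization of a piecewise $C^2$ convex function. *Math. Programming* 84:269–281.

Milnor, J. (1964). On the Betti numbers of real varieties. *Proc. Amer. Math. Soc.* 15:275–280.

Qi, L., Sun, J. (1993). A nonsmooth version of Newton's method. *Math. Programming* 58:353–367.

Sun, D., Han, J. (1997). On a conjecture in Moreau–Yosida regularization of a nonsmooth convex function. *Chinese Sci. Bull.* 42:1140–1143.

Whittaker, J. V. (1966). A mountain-climbing problem. *Canad. J. Math.* 18:873–882.

Wilkie, A. J. (1999). A theorem of the complement and some new o-minimal structures. *Selecta Math. (N.S.)* 5:397–421.
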